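# The Limits of Binarization in Reducing the Chvátal Rank

Claude

*Autonomous unpublished manuscript*

Cornuéjols and Patil showed that writing the variables of an integer program in binary makes its Chvátal rank polynomial in the input size. We ask how far binarization can lower the rank. Consider polytopes in $[0,u]^n$, with $n\ge 6$ and $u$ large, and a binarization of the individual variables that is fixed before the polytope. If it uses $O(\log u)$ binary variables per integer variable, then $\Omega(n^2\log^2u)$ rounds are needed in the worst case, even to obtain the integer hull after projection. This is tight. With any number of binary variables, $\Omega(n^2\log u)$ rounds are needed. For $u\ge n$ and $u+1$ a power of $b$, the radix-$b$ binarization needs $\Theta(n^2\log^2u/\log b)$ rounds in the worst case to project onto the integer hull, so the second bound is tight as well. We also give integral triangles in the plane whose logarithmic binarizations have Chvátal rank $\Theta(\log^2u)$.

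Key words: Chvátal rank, binarization, extended formulation, lower bounds

---

## 1. Introduction

Chvátal (1973) exhibited triangles for which the number of rounds of his rounding procedure needed to reach the integer hull, the *Chvátal rank*, is exponential in the input size. Cornuéjols and Patil (2024) removed this behavior by passing to an extended formulation. If each variable of a polytope $P\subseteq[0,u]^n$ is written with $N=\log_2(u+1)$ bits, the result lies in a 0-1 cube of dimension $d=nN$, where the rank is $O(d^2\log d)$ (Eisenbrand and Schulz 2003). Del Pia (2026) has since improved the bound for the cube to $O(d^2)$, so $O(n^2N^2)$ rounds suffice. Yet in the example of Cornuéjols and Patil, two rounds are enough. Is $n^2N^2$ the true order, and would another encoding of the integers do better?

Rothvoß and Sanità (2013) constructed polytopes of rank $\Omega(d^2)$ in the cube, but this does not answer the question. A binarized polytope is very special: its constraints involve the $nN$ bits only through $n$ linear forms, and $n$ may be a constant. Earlier comparisons of binarizations concern split cuts (Bonami and Margot 2015, Dash et al. 2018) and sequential convexification (Aprile et al. 2023).

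We count the rounds needed until the *projection* of the extended formulation is the integer hull $P_I$. A lower bound on this number is also one on the Chvátal rank. Let $n\ge6$ and let $u$ be large. We show that for every binarization with $\rho N$ binary variables per integer variable, some polytope requires
$$\Omega\Big(n^2N\,\max\Big\{1,\ \frac{N}{\sqrt\rho\,\log_2(2\rho)}\Big\}\Big)$$
rounds. The polytope has only two inequalities besides the bounds on the variables. Thus no scheme with $O(N)$ binary variables improves on the logarithmic one by more than a constant factor. When $u\ge n$, the least order attainable by any binarization is $n^2N$, and attaining it takes $\Omega(N^3/\log^2N)$ binary variables per integer variable. These results concern binarizations of one variable at a time, chosen before $P$, and not arbitrary extended formulations.

In Section 2, we define binarizations and describe the hard polytopes. We prove the lower bounds in Section 3 and the matching upper bounds in Section 4. Section 5 treats the logarithmic scheme in small dimension. In the plane it projects onto $P_I$ after $O(N)$ rounds, while in dimension three it can need $\Omega(N^2)$. Its own Chvátal rank can be $\Omega(N^2)$ even when $P$ is a triangle of rank zero.

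## 2. Binarization Schemes and a Motivating Example

Logarithms are in base 2. We write $U=u+1$, $N=\log U$ and $[U]=\{0,\dots,U-1\}$. We call $U$ *large* if it exceeds a suitable absolute constant. Implied constants are absolute unless stated otherwise.

For a rational polytope $Q$, let $Q_I$ be its integer hull. Its Chvátal closure $Q'$ is defined by the inequalities $hx\le\lfloor\max_Q h\rfloor$ for all integral vectors $h$, and $Q^{(t)}$ is the $t$-th closure. We use two standard facts. The first follows from the definition, and the second is due to Schrijver (1980).

* **(F1)** If $\varphi$ is an affine map with integer coefficients and $\varphi(Q)\subseteq R$, then $\varphi(Q^{(t)})\subseteq R^{(t)}$.
* **(F2)** If $F$ is a face of $Q$, then $F'=Q'\cap F$.

Following Dash et al. (2018), a *binarization* with $q$ variables is a rational polytope $B\subseteq[0,u]\times[0,1]^q$ whose points $(x,z)$ with $z\in\{0,1\}^q$ project onto exactly $[U]$. Necessarily $q\ge N$. It is *affine* if $x$ is an affine function of $z$ on $B$. For a rational polytope $P\subseteq[0,u]^n$, let
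$$P_B=\{(x,z): x\in P,\ (x_i,z_i)\in B\text{ for all } i\}.$$
All variables of $P_B$ are treated as integer. The *projected rank* of $P_B$ is the least $t$ with $\operatorname{proj}_xP_B^{(t)}=P_I$. We denote its maximum over all rational polytopes $P\subseteq[0,u]^n$ by $\operatorname{pr}_n(B)$. By (F1), adding variables fixed at zero does not lower the projected rank.

When $U=b^D$, the *radix-$b$ binarization* $B_b$ is given by
$$x=\sum_{s=0}^{D-1}\sum_{j=1}^{b-1}j\,b^s z_{sj},\qquad z\ge0,\qquad z_{s0}:=1-\sum_{j=1}^{b-1}z_{sj}\ge0\quad\text{for all }s.$$
Thus $B_2$ is the logarithmic binarization and $B_U$ is the full binarization.

Chvátal's triangle consists of the points $(x_0,H)$ with $0\le H\le\theta\min\{x_0,1-x_0\}$. In the example of Cornuéjols and Patil, the cuts act directly on the bits of the height $H$. We take this advantage away by making $H$ a linear form in other variables.

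Let $\ell\ge1$ and $\theta=U^\ell$. We use the $4\ell+2$ variables $x_0,x_1,\dots,x_{2\ell}$, $y_1,\dots,y_\ell$, $w_1,\dots,w_\ell$ and $e$. For rationals $\gamma_j\in[\frac1{4\ell U},\frac1{2\ell U}]$ to be chosen later, set
$$g(x)=\sum_{j=1}^{2\ell}\gamma_jx_j,\quad Y=\sum_{i=1}^\ell U^{i-1}y_i,\quad W=\sum_{i=1}^\ell U^{i-1}w_i,\quad H=W+\theta e-Y-\theta g(x).$$
Note that $0\le g(x)<1$ on the box $[0,u]^{4\ell+2}$. Our polytope $P$ is the subset of this box defined by
$$0\le x_0\le1,\qquad H\le\theta x_0,\qquad H\le\theta(1-x_0).\tag{1}$$
The inequality $H\le0$ is valid for $P_I$.

Let $S$ be the set of integer points of the box with $x_0,e\in\{0,1\}$ and
$$W+\theta e=Y+\lfloor\theta g(x)\rfloor.\tag{2}$$
In $S$, the variables $x$ and $y$ are free and determine $w$ and the carry $e$. We have $-1<H\le0$ on $S$.

For each $x\in[U]$, fix an integer point $\hat x=(x,z(x))$ of $B$, and apply the hat to vectors componentwise. Let $p$ be the average of the points of $\hat S$. Let $d$ be the integral vector that equals $\hat1-\hat0$ in the block of $e$ and is zero elsewhere. Define
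$$Q=\operatorname{conv}\big(\hat S\cup\{p+d/2\}\big).$$
Given $x$, the carry is 1 for a fraction $\lfloor\theta g(x)\rfloor/\theta$ of the values of $Y$. Hence the average of $e$ over $S$ is at most $1/2$, and every block of $p+d/2$ lies in $B$. At $p+\tau d$ we have
$$x_0=\tfrac12,\qquad \theta\tau-1<H\le\theta\tau.\tag{3}$$
It follows that $Q\subseteq P_B$. We will show that the Chvátal procedure moves slowly along the segment from $p+d/2$ to $p$.

## 3. Lower Bounds on the Chvátal Rank after Binarization

Tracking a segment and choosing the coefficients at random is the strategy of Rothvoß and Sanità (2013). We will need the following variation of their Lemma 3; see also Chvátal et al. (1989).

**Lemma 1.** *Let $Q$ be a rational polytope, let $k,\tau_0,\alpha_1>0$, and let $p\in Q_I$ and $p+\tau_0d\in Q$. Suppose that every integral $h$ with $0<hd\le\alpha_1$ satisfies*
$$\max\nolimits_{Q_I}h-hp\ge\min\{\tau_0\,hd,\ k\}.$$
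*Put $\tau_t=\tau_0(1+1/k)^{-t}$. Then $p+\tau_td\in Q^{(t)}$ whenever $\tau_t\ge k/\alpha_1$.*

*Proof.* We use induction on $t$. Let $h$ be integral and let $\beta$ be its maximum over $Q^{(t-1)}$. If $\tau_thd\ge k$, then $(\tau_{t-1}-\tau_t)hd\ge1$, so $h(p+\tau_td)\le\beta-1\le\lfloor\beta\rfloor$. Otherwise $hd<\alpha_1$, and $h(p+\tau_td)\le\max_{Q_I}h\le\lfloor\beta\rfloor$. Here we use the hypothesis if $hd>0$, and $p\in Q_I$ if $hd\le0$. □

The value of $k$ that we can achieve depends on how well integer combinations of the variables of $B$ approximate real multiples of $x$. Let $\mathcal F$ be the set of functions $x\mapsto h\hat x$ on $[U]$, where $h\in\mathbb Z^{q+1}$. Writing $\mathbb E$ for the uniform average, define
$$\operatorname{err}(\xi)=\inf_{f\in\mathcal F}\Big(\max_{x\in[U]}\big(f(x)+\xi x\big)-\mathbb E\big(f(x)+\xi x\big)\Big),\qquad\xi\in\mathbb R.$$
This function has period 1 and is Lipschitz with constant $U/2$.

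We call $M(x)=\max_{x'}(f(x')+\xi x')-f(x)-\xi x$ a *slack function* for $\xi$. It is nonnegative, and $M(x)+\xi x$ is constant modulo 1. Moreover, $\operatorname{err}(\xi)$ is the infimum of $\mathbb EM$ over the slack functions for $\xi$. We say that $B$ is *$\kappa$-rough* if
$$A_\kappa=\{\xi\in[0,1):\operatorname{err}(\xi)<\kappa\}$$
has Lebesgue measure at most $U^{-9/10}$. Let $\kappa_0=10^{-6}$ and $\chi(y)=\exp(2\pi\mathrm iy)$.

**Lemma 2.** *(a) For every binarization and every $0<\xi\le1/2$, we have $\operatorname{err}(\xi)\ge\min\{U\xi,1\}/16$.*

*(b) If $U=b^D$, then $B_b$ is $\kappa_0D$-rough. Every binarization is $\kappa_0$-rough.*

*Proof.* (a) Let $j=\min\{\lfloor U/2\rfloor,\lfloor1/(2\xi)\rfloor\}$, so that $\min\{U\xi,1\}/4\le j\xi\le1/2$. A slack function satisfies $M(x)-M(x+j)\equiv j\xi\pmod 1$, and therefore $M(x)+M(x+j)\ge j\xi$. Summing over the $U-j\ge U/2$ admissible values of $x$ gives $\mathbb EM\ge j\xi/4$.

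(b) Let $\xi\in A_{\kappa_0D}$, and take a slack function with $\mathbb EM<\kappa_0D$. Since $f(x)+\xi x$ is a sum of functions of the individual digits of $x$, we can write $M=\sum_sM_s$. Here $M_s\ge0$ depends only on digit $s$, and $M_s(j)+\xi b^sj$ is constant modulo 1.

Let $J$ be the set of digits with $\mathbb EM_s\le200\kappa_0$. It omits at most $D/200$ digits, and $|\mathbb E\chi(M_s)|\ge1-2\pi\mathbb EM_s\ge0.99$ for $s\in J$. Let $\Phi_J(\xi)$ be the average of $\chi(\xi x)$ over the $b^{|J|}$ integers $x\in[U]$ whose digits outside $J$ are zero. Then
$$|\Phi_J(\xi)|=\prod_{s\in J}|\mathbb E\chi(M_s)|\ge0.99^D.$$
For a fixed $J$ we have $\int_0^1|\Phi_J|^2=b^{-|J|}\le U^{-0.995}$. Hence the displayed bound holds on a set of measure at most $2^{0.03D}U^{-0.995}$. By the entropy bound for binomial sums, there are at most $2^{0.05D}$ choices of $J$. Since $2^D\le U$, the total measure is at most $U^{-9/10}$.

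For $B_U$, the set $\mathcal F$ contains every integer-valued function on $[U]$ up to an additive constant. Thus $B_U$ minimizes $\operatorname{err}(\xi)$ among all binarizations, and the case $D=1$ gives the last assertion. □

The next lemma shows that a binarization with few variables is much rougher, whatever its structure. Its last step bounds a rank by applying a low-degree polynomial to every entry of a matrix, a device used for instance by Alon (2009). Slack functions are small only on average, so we first find many of them that have a common upper bound.

**Lemma 3.** *There is a constant $c>0$ such that, for large $U$, every binarization with $q=\rho N$ variables is $\dfrac{cN}{\sqrt\rho\,\log(2\rho)}$-rough.*

*Proof.* Let $r=\lfloor N/(1000\log(2\rho))\rfloor$. If $r=0$, the claim follows from Lemma 2(b). Otherwise set $\lambda=160\rho$ and $\kappa=r/(4800\sqrt\lambda)$; we show that $B$ is $\kappa$-rough. Fix $\xi_0\in[0,1/U)$ and let $A=A_\kappa\cap(\xi_0+\frac1U\mathbb Z)$. It suffices to prove $|A|\le U^{1/10}$ and integrate over $\xi_0$.

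Let $K$ be the set of nonnegative functions with mean $\kappa$ in the real span of $\mathcal F$ and the constants. It is a polytope of dimension at most $q+1\le2\rho N$. For each $\xi\in A$, adding a constant to a suitable slack function gives a function $M_\xi\in K$. Each $\chi(M_\xi)$ equals $\chi(-\xi x)$ times a constant of modulus one. Hence these functions are orthonormal for the inner product $\mathbb E(f\bar f')$.

By convexity, $M_\xi+(\lambda-1)K\subseteq\lambda K$. This subset occupies a fraction
$$(1-1/\lambda)^{\dim K}\ge4^{-2\rho N/\lambda}=U^{-1/40}$$
of the volume of $\lambda K$. So some $R\in\lambda K$ lies in these subsets for all $\xi$ in a set $A^*\subseteq A$ with $|A^*|\ge U^{-1/40}|A|$. In particular, $0\le M_\xi\le R$ for $\xi\in A^*$. Since $\mathbb ER=\lambda\kappa$, the set $Z=\{x:R(x)\le2\lambda\kappa\}$ contains at least half of $[U]$.

We claim that some complex polynomial $\Pi$ of degree at most $r$ satisfies
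$$|\Pi(y)-\chi(\min\{y,20\kappa\})|\le1/10\qquad\text{for }0\le y\le2\lambda\kappa.\tag{4}$$
Substitute $y=\lambda\kappa(1-\cos\phi)$. For $y\le20\kappa$ we have $|dy/d\phi|=\sqrt{y(2\lambda\kappa-y)}\le\kappa\sqrt{40\lambda}$. Thus $\chi(\min\{y,20\kappa\})$ is an even function of $\phi$ with Lipschitz constant $\Lambda\le40\kappa\sqrt\lambda$. Jackson's theorem states that a real $2\pi$-periodic function with Lipschitz constant $\Lambda$ is uniformly within $6\Lambda/r$ of a trigonometric polynomial of degree at most $r$ (see Rivlin 1969). Apply it to the real and imaginary parts and symmetrize. The result is a polynomial in $\cos\phi$ with error at most $12\Lambda/r\le1/10$, proving (4).

For $\xi\in A^*$, let $v_\xi$ equal $\Pi(M_\xi)$ on $Z$ and zero elsewhere. Since $M_\xi>20\kappa$ on at most $1/20$ of $[U]$,
$$\mathbb E|\chi(M_\xi)-v_\xi|^2\le\tfrac12+\tfrac1{20}(2.1)^2+\tfrac1{100}<\tfrac34 .$$
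All the $v_\xi$ lie in the space $\mathcal V$ of functions that vanish outside $Z$ and agree on $Z$ with a polynomial of degree at most $r$ in $\hat x$. So the projection of each $\chi(M_\xi)$, $\xi\in A^*$, onto $\mathcal V$ has squared norm at least $1/4$. By Bessel's inequality, these squared norms sum to at most $\dim\mathcal V$. Therefore
$$\frac{|A^*|}4\le\binom{q+1+r}{r}\le\Big(\frac{9\rho N}r\Big)^r\le\big(9000\rho\log(2\rho)\big)^{N/(1000\log(2\rho))}\le U^{1/40}.$$
Here we used that $(9\rho N/r)^r$ increases for $r\le N$, and that $9000\rho\log(2\rho)\le(2\rho)^{16}$. Hence $|A|\le4U^{1/20}\le U^{1/10}$. □

We now choose the coefficients of the example. In the next two lemmas, $U$ is large and $B$ is $\kappa$-rough, where $\kappa_0\le\kappa\le N$. We set
$$k=\kappa\ell/4,\qquad\alpha_0=\lceil4\ell U^{3/10}\rceil,\qquad\tau_0=1/(64\alpha_0).$$

**Lemma 4.** *There are $\gamma_1,\dots,\gamma_{2\ell}\in[\frac1{4\ell U},\frac1{2\ell U}]$, all multiples of $1/(4\ell U\theta)$, such that*
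$$\sum_{j=1}^{2\ell}\operatorname{err}(\alpha\gamma_j)-\frac\alpha\theta\ge\min\{\tau_0\alpha,k\}\qquad\text{for all integers }1\le\alpha\le\sqrt\theta.\tag{5}$$
*If $\ell=1$, one can take $\gamma_1=1/(2U)$.*

*Proof.* Note that $\alpha/\theta\le U^{-1/2}$. For $\alpha\le\alpha_0$, any $\gamma_j$ in the given interval satisfies $1/(4\ell U)\le\alpha\gamma_j\le1/2$. By Lemma 2(a) the sum in (5) is at least $1/32$, so the left side is at least $1/64\ge\tau_0\alpha$.

For the remaining $\alpha$, draw the $\gamma_j$ independently and uniformly from the interval. Then $\alpha\gamma_j$ is uniform in an interval of length $\alpha/(4\ell U)$. By roughness and periodicity,
$$\Pr[\operatorname{err}(\alpha\gamma_j)<\kappa]\le\pi_\alpha:=\max\{4\ell U^{1/10}/\alpha,\ 2U^{-9/10}\}.$$
The probability that this happens for more than $\ell$ indices $j$, for some $\alpha\in(\alpha_0,\sqrt\theta]$, is at most
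$$4^\ell\sum_\alpha\pi_\alpha^{\ell+1}\le4^\ell\Big(\frac{(4\ell U^{1/10})^{\ell+1}}{\ell\,\alpha_0^{\ell}}+U^{\ell/2}(2U^{-9/10})^{\ell+1}\Big)\le5\,(4U^{-1/10})^\ell<1.$$
So some choice makes the sum in (5) at least $\kappa\ell$ for all these $\alpha$.

If $\ell=1$ and $\gamma_1=1/(2U)$, consider the integers $\alpha\in(\alpha_0,\sqrt\theta]$ with $\operatorname{err}(\alpha\gamma_1)<\kappa/2$. The corresponding intervals $[\alpha\gamma_1,\alpha\gamma_1+\kappa_0/U)$ are disjoint, and they lie in $A_\kappa$ by the Lipschitz bound. So there are at most $U^{1/10}/\kappa_0$ such integers. Each has $\pi_\alpha\le U^{-1/5}$, so some $\gamma_2$ satisfies $\operatorname{err}(\alpha\gamma_2)\ge\kappa$ for all of them.

In either case the sum is at least $\kappa\ell/2=2k$ for all $\alpha\in(\alpha_0,\sqrt\theta]$. Round each $\gamma_j$ down to a multiple of $1/(4\ell U\theta)$. This keeps $\gamma_j$ in the interval and changes the sum by at most $\alpha/(4\theta)$. Since $2U^{-1/2}\le k$, inequality (5) follows. □

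**Lemma 5.** *With these coefficients, the polytope $Q$ of Section 2 satisfies $p+(20/\theta)d\in Q^{(t)}$ for all $t\le\kappa\ell^2N/40$.*

*Proof.* Let $h$ be integral, and suppose that the integer $\alpha=hd$ satisfies $0<\alpha\le\sqrt\theta$. On $\hat S$, the value of $h$ is a sum of functions from $\mathcal F$, one for each original variable.

Fix $x_1,\dots,x_{2\ell}$ and average over the corresponding points of $S$. By (2), $W$ is a cyclic shift of $Y$ modulo $\theta$. Hence each $y_i$ and each $w_i$ is uniform in $[U]$, and $x_0$ is uniform in $\{0,1\}$. The average of $h$ is therefore
$$\Psi(x)=C+\sum_{j=1}^{2\ell}f_j(x_j)+\alpha\,\frac{\lfloor\theta g(x)\rfloor}\theta,$$
where $f_j\in\mathcal F$ and $C$ does not depend on $x$. Removing the floor increases $\Psi$ by an amount between $0$ and $\alpha/\theta$, and turns it into $C+\sum_j(f_j(x_j)+\alpha\gamma_jx_j)$. Thus
$$\max\nolimits_{Q_I}h-hp\ \ge\ \max\Psi-\mathbb E\Psi\ \ge\ \sum_j\operatorname{err}(\alpha\gamma_j)-\alpha/\theta.$$
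By (5), Lemma 1 applies with $\alpha_1=\sqrt\theta$. For large $U$ and all $\ell\ge1$,
$$\frac{\tau_0\sqrt\theta}k\ge\frac{U^{\ell/5}}{80\ell^2N}\ge\exp(\ell N/10).$$
So for $t\le k\ell N/10$ we have $\tau_t\ge\tau_0\exp(-t/k)\ge k/\sqrt\theta\ge20/\theta$. Both $p$ and $p+\tau_td$ lie in $Q^{(t)}$, and the claim follows by convexity. □

**Theorem 1.** *Let $n\ge6$ and let $U$ be large. Every binarization $B$ with $\rho N$ variables satisfies*
$$\operatorname{pr}_n(B)=\Omega\Big(n^2N\max\Big\{1,\frac N{\sqrt\rho\,\log(2\rho)}\Big\}\Big).$$
*If $U=b^D$, then $\operatorname{pr}_n(B_b)=\Omega(n^2ND)$. Each bound holds for a polytope defined by bounds on the variables and two inequalities whose integer coefficients have $O(nN)$ bits.*

*Proof.* Take $\ell=\lfloor(n-2)/4\rfloor\ge n/9$ and the polytope (1), with any remaining variables fixed at zero. Since $Q\subseteq P_B$, Lemma 5 and (3) show that $P_B^{(t)}$ contains a point with $H>19$ for all $t\le\kappa\ell^2N/40$. But $H\le0$ on $P_I$. Lemmas 2(b) and 3 supply the required values of $\kappa$. Multiplying the two inequalities by $4\ell U$ makes their coefficients integers of absolute value at most $4\ell U\theta$. □

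## 4. Matching Upper Bounds

For small binarizations we will use the following result.

**Theorem 2 (Del Pia 2026).** *Every polytope in $[0,1]^d$ has Chvátal rank $O(d^2)$.*

For $B_b$ we need a bound in terms of the number of digits, which can be much smaller than the number of binary variables. We adapt the induction over faces and the scaling of coefficients that Eisenbrand and Schulz (2003) use in the cube.

**Lemma 6.** *Let $U=b^D$, $B=B_b$ and $m=nD$. Let $cx\le\delta$ be valid for $P_I$, with $c$ and $\delta$ integral. Write $\eta=cx-\delta$ and suppose that $G:=\max_P\eta\ge1$. Let $k$ be a positive integer. Suppose that for each $g\in[1,G]$ there is an affine function $h_g$ of $z$, with integer coefficients, such that on $P_B$:*

*(i) $h_g\le0$ at the integer points;*

*(ii) $h_g\le k$ wherever $\eta\le g$;*

*(iii) $h_g>0$ wherever $\eta>g/2$.*

*Then $cx\le\delta$ is valid after $O(m+k\log(2G))$ rounds applied to $P_B$.*

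*Proof.* For $g=G,G/2,G/4,\dots$, as long as $g\ge1$, list the inequalities $h_g\le k-1,\ h_g\le k-2,\dots,h_g\le0$. Write the resulting list as $a_1\le0,\dots,a_J\le0$, where $J\le k\log(2G)$. By (i), all of them hold at the integer points of $P_B$. By (ii) and (iii), a point of $P_B$ that satisfies the first $i-1$ of them also satisfies $a_i\le1$.

Order the $m$ digits. A *$\nu$-face* is a face of $P_B$ obtained by fixing the values of all but the last $\nu$ digits. We claim that, for every $\nu$-face $F$, the inequalities with index $i\le t-\nu$ hold on $F^{(2t)}$. This is clear for $t=0$. It is also clear for $\nu=0$, since $F$ is then empty or an integer point.

For the step from $t$ to $t+1$, let $\nu\ge1$ and $i=t+1-\nu$, where $1\le i\le J$. By induction, $a_i\le1$ on $F^{(2t)}$. Let $E$ be the face of $F^{(2t)}$ where $a_i=1$, and let $s$ be the first free digit of $F$. For each $j\in[b]$, the equation $z_{sj}=1$ defines a $(\nu-1)$-face inside $F$. By induction and (F2), $a_i\le0$ holds on its intersection with $F^{(2t)}$. Hence $z_{sj}<1$ on $E$, and $z_{sj}\le0$ on $E'$.

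Since $\sum_jz_{sj}=1$, we get $E'=\emptyset$. By (F2), $a_i<1$ on $F^{(2t+1)}$, so $a_i\le0$ on $F^{(2t+2)}$. This proves the claim.

The whole list thus holds on $P_B^{(2(m+J))}$. The last value of $g$ is less than 2, so (iii) gives $\eta<1$ there. One more round gives $\eta\le0$. □

**Theorem 3.** *Let $U$ be large.*

*(a) If $B$ is an affine binarization with $q$ variables, then every $P_B$ has Chvátal rank $O(n^2q^2)$. In particular, if $q\le CN$ and $n\ge6$, then $\operatorname{pr}_n(B)=\Theta(n^2N^2)$, with constants depending only on $C$.*

*(b) If $U=b^D$, then $\operatorname{pr}_n(B_b)=O(n^2D\log(nU))$. In particular, for $6\le n\le U$,*
$$\operatorname{pr}_n(B_b)=\Theta\Big(\frac{n^2N^2}{\log b}\Big)\qquad\text{and}\qquad\min_B\operatorname{pr}_n(B)=\Theta(n^2N).$$

*Proof.* The lower bounds come from Theorem 1.

(a) Projection onto the $z$ variables is an affine bijection from $P_B$ to a polytope in $[0,1]^{nq}$, and it matches their integer points. Apply Theorem 2 and (F1).

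(b) By Cramer's rule, a nonempty $P_I$ is described by supporting inequalities $cx\le\delta$ in which $c$ is a primitive integral vector with $\|c\|_\infty\le n!\,u^n$. An empty $P_I$ is described by $0x\le-1$. Fix one such inequality. If $G<1$, one round suffices. Otherwise $\log(2G)=O(n\log(nU))$.

Write $cx=\sum_s\sum_{j\in[b]}c_{sj}z_{sj}$, where $s$ runs over all $m$ digits. For $g\in[1,G]$, put $\lambda=2m/g$ and
$$h_g=\sum_{s,j}\lfloor\lambda c_{sj}\rfloor z_{sj}-\lfloor\lambda\delta\rfloor.$$
Since $\sum_jz_{sj}=1$ for each $s$, we have $\lambda\eta-m<h_g<\lambda\eta+1$ on $P_B$. So Lemma 6 applies with $k=2m+1$, and it gives $O(m\log(2G))=O(n^2D\log(nU))$ rounds. For the last assertion, take $b=U$. □

These bounds do not determine the best binarization of every intermediate size. The scheme $B_b$ has $\rho=(b-1)/\log b$ and, for $6\le n\le U$, saves a factor of order $\log(2\rho)$ over $B_2$. Theorem 1 leaves room for a saving of order $\sqrt\rho\log(2\rho)$. We do not know whether a binarization with $N^{O(1)}$ variables can attain $O(n^2N)$.

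## 5. The Logarithmic Binarization in Dimensions Two and Three

In this section $U=2^N$ and $B=B_2$. We will use the flatness theorem in the plane: every compact convex subset of $\mathbb R^2$ without integer points has width at most 3 with respect to some nonzero integral vector (Hurkens 1990 gives the sharp constant $1+2/\sqrt3$).

**Theorem 4.** *Let $U=2^N$ be large.*

*(a) $\operatorname{pr}_2(B_2)=O(N)$.*

*(b) $\operatorname{pr}_3(B_2)=\Theta(N^2)$.*

*(c) There is a triangle $P\subseteq[0,u]^2$ with integer vertices such that $P_{B_2}$ has Chvátal rank $\Theta(N^2)$.*

*Proof.* (a) Take an inequality $cx\le\delta$ as in the proof of Theorem 3(b), so that $\log(2G)=O(N)$ when $G\ge1$. If $G\le4$, that proof already gives $O(N)$ rounds. Assume $G>4$; in particular $P_I\ne\emptyset$.

The cap $P\cap\{\eta\ge1\}$ has no integer point, so it has width at most 3 with respect to some integral $v\ne0$. Its width with respect to the primitive vector $c$ is $G-1>3$, so $v$ and $c$ are linearly independent. Let $x^*$ maximize $\eta$ over $P$, and write $\eta^\pm=\max\{\pm\eta,0\}$. Moving a point $x\in P$ towards $x^*$ until it lies in the cap shows that
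$$|v(x-x^*)|\le3\max\Big\{1,\frac{G-\eta}{G-1}\Big\}\le4+\frac{4\eta^-}G.$$

Some coordinate can be written as $x_i=\alpha\,cx+\beta\,vx$ with $\alpha\ne0$. Given $g\in[1,G]$, choose a sign and $j\in\mathbb Z$ such that $\lambda=\pm2^j\alpha$ lies in $[16/g,32/g)$. Dropping the terms with fractional coefficients from $2^jx_i=\sum_s2^{j+s}z_{is}$ changes its value by less than 1. We then add an integer multiple of $vx$ and an integer constant. This gives an affine function $h$ with integer coefficients such that, on $P_B$,
$$|h-\lambda\eta-\mu\,v(x-x^*)|\le2\qquad\text{for some constant }|\mu|\le1/2.$$
Thus $|h-\lambda\eta|\le4+2\eta^-/G$. Since $\lambda\ge2/G$, the function $h_g=h-4$ satisfies $h_g\le\lambda\eta^+$. It also satisfies $h_g\ge\lambda\eta-8$ when $\eta\ge0$. So Lemma 6 applies with $k=32$ and gives $O(N)$ rounds.

(b) The upper bounds in (b) and (c) follow from Theorem 3(a). For the lower bounds, we pack five of the six variables of Section 2 into two.

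Let $M=\lfloor N/23\rfloor$ and $V=2^M$. Apply Lemmas 4 and 5 to the logarithmic binarization of $[V]$, with $\ell=1$, $\kappa=\kappa_0M$ and $\gamma_1=1/(2V)$. Then $\theta=V$ and
$$H=w+Ve-y-x_1/2-\beta x_2,$$
where $\beta=V\gamma_2\in[1/4,1/2]$ is a multiple of $1/(4V)$. The point $p^*=p+(20/V)d$ has $H>19$ and lies in $Q^{(t)}$ for $t=\lfloor\kappa_0M^2/40\rfloor$. Define
$$X_1=y+V^2x_1+V^6x_2,\qquad X_2=w+Ve+V^2x_1+\tfrac12V^4x_2+V^6x_2.$$
In each sum, the terms occupy disjoint blocks of bits in positions below $7M$, with $e$ occupying a single bit. Copying the bits into these positions, and keeping $x_0$ as a one-bit number, defines a linear map $\varphi$ with integer coefficients. It sends $Q$ into the binarization of the box in the variables $(x_0,X_1,X_2)$.

Let $\omega=1+\frac12V^{-2}+\beta V^{-6}$ and $L=X_2-\omega X_1$. Expanding gives $L=H-(\omega-1)y-\beta V^{-4}x_1$. Therefore
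$$H-1\le L\le H\quad\text{on }Q.\tag{6}$$
Let $P=\{(x_0,X)\in[0,1]\times[0,u]^2:L\le Vx_0,\ L\le V(1-x_0)\}$. By (1) and (6), $\varphi(Q)\subseteq P_B$. By (F1), $\varphi(p^*)\in P_B^{(t)}$. This point has $L>18$, whereas $L\le0$ on $P_I$.

(c) We now store $x_0$ in the leading bits of $X$. Write $\omega=v_2/v_1$ in lowest terms, so that $v_1\le4V^7$ and $v_2\le8V^7$. Let $v=(v_1,v_2)$, $T=V^{15}$ and $\sigma=X_1/(Tv_1)$. Consider the triangle
$$P=\big\{X\in\mathbb R^2:-2\le L\le2+2V\min\{\sigma-1,\,2-\sigma\}\big\}.$$
Its vertices are
$$(1-2/V)Tv-(0,2),\qquad(2+2/V)Tv-(0,2),\qquad\tfrac32Tv+(0,V+2).$$
They are integral and lie in $[0,V^{23}-1]^2\subseteq[0,u]^2$.

Define $\psi$ by adding $(1+x_0)Tv$ to the vector $X$ given by $\varphi$. The bits in positions below $7M$ are as before, and those in positions $7M,\dots,15M-1$ are zero. Each higher bit is $1-x_0$ times the corresponding bit of $Tv$, plus $x_0$ times that of $2Tv$. Thus $\psi$ is affine with integer coefficients.

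The shift does not change $L$, and $0\le\sigma-1-x_0\le V^{-8}$ on $\psi(Q)$. By (3) and (6), we have $-2<L\le0$ on $\psi(\hat S)$, and $-2<L\le V/2$ at $\psi(p+d/2)$, where $x_0=1/2$. Hence $\psi(Q)$ lies in $P_B$. More precisely, it lies in the face $F$ of $P_B$ on which the bits in positions $7M,\dots,15M-1$ vanish. By (F1), $\psi(p^*)\in P_B^{(t)}\cap F$.

It remains to show that $L\le3$ at the integer points of $F$. At such a point, $X=X'+Ta$ with $X'\in[V^7]^2$ and $a\in\mathbb Z^2$. Since $|L|\le V+2$ and $|X_2'-\omega X_1'|\le2V^7$, we get
$$|v_1a_2-v_2a_1|\le4V^7\cdot3V^7/T<1.$$
So $a=jv$ for an integer $j$, and $j\le\sigma\le j+V^{-8}$. On $P$ we have $1-2/V\le\sigma\le2+2/V$, which forces $j\in\{1,2\}$. Therefore $L\le2+2V^{-7}\le3$.

Since $F$ is a face, $L\le3$ holds on $(P_B)_I\cap F$. But $L>18$ at $\psi(p^*)$, so $P_B^{(t)}\ne(P_B)_I$. □

Together with Theorem 3(a), this determines the worst case for the logarithmic scheme when $U$ is large. Its Chvátal rank is $\Theta(n^2N^2)$ for every $n\ge2$, and its projected rank is $\Theta(n^2N^2)$ for every $n\ge3$. The triangle in (c) is described by coefficients with $O(N)$ bits, and additional leading bits do not affect the proof. Hence the quadratic dependence on the bit length in the bound of Cornuéjols and Patil (2024) cannot be avoided by their formulation, even in the plane.
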